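# GLOBAL RELAXATION THEORY FOR THE RAYLEIGH FUNCTIONAL AND FOR ANALYTIC FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a real symmetric matrix have a nonzero off-diagonal entry in every row. We prove that exact coordinate relaxation of its Rayleigh functional converges to an eigenvector of the least eigenvalue from almost every initial vector. The order of the coordinates may be any sequence, fixed in advance, whose $p$-th round has length $o(p)$. The conclusion extends to prescribed multipliers bounded away from 0 and 2, and to exact block relaxation in a recurrent order, when the initial value lies below all values on the directions or blocks. If each coordinate is merely required to occur infinitely often, the values can tend to a number that is not an eigenvalue. For any analytic functional with positive definite Hessian blocks and attained block minima, cyclic exact block minimization converges to a strict saddle only from a null set.

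---

Let $A$ be a symmetric operator in an $n$-dimensional Euclidean space $H$. We seek a solution of

$$Ax=\lambda x,\qquad x\ne0, \tag{1}$$

belonging to the least eigenvalue $\lambda_1$. Relaxation methods do this by lowering the Rayleigh functional $\varphi(x)=(Ax,x)/(x,x)$ along one direction or subspace at a time.

G. D. Maistrovskii $^{(1)}$ (see also $^{(2)}$) built a local theory of such processes. It allows any order in which each coordinate occurs infinitely often, but assumes an initial value below $(\lambda_1+\lambda_2)/2$. The classical treatments $^{(3,4)}$ likewise identify the limit by assuming a good initial vector. The summary of W. Kahan's report $^{(5)}$ says that these iterations almost always reach the right answer. I have not seen the full report, and I know of no published proof that the exceptional initial vectors form a null set.

Null-set theorems are known for first-order methods whose steps are local diffeomorphisms $^{(6)}$, or have nonzero Jacobian almost everywhere $^{(7)}$. They cover a cyclic coordinate method with small fixed steps for the eigenvalue problem $^{(8)}$. Two-block alternating minimization is treated in $^{(9)}$ under a full-rank assumption on the mixed second derivative. Global results for random search directions are given in $^{(10)}$.

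The difficulty with exact relaxation is that every step has identically zero Jacobian, so it might send an open set onto the stable manifold of a saddle. This note overcomes that difficulty and removes the localization hypothesis. The main results are Theorems 2 and 3 for equation (1), and Theorems 5 and 6 for analytic maps and functionals.

Assumptions and notation: $V_1,\dots,V_N$ are nonzero subspaces spanning $H$, and $P_j$ is the orthogonal projection onto $V_j$. We write $K[x]=(Kx,x)$ and $R(x)=A-\varphi(x)I$. The letters $c,C$ denote positive constants independent of the step number. Put

$$c_0=\min_j\ \min_{v\in V_j\setminus\{0\}}\varphi(v),\qquad \Omega=\{x\ne0:\varphi(x)<c_0\}.$$

For coordinate relaxation, $c_0$ is the least diagonal entry of $A$. There may be many eigenvalues below it. Since the $V_j$ need not be orthogonal, the substitution $x\mapsto W^{1/2}x$ brings the problem $Ax=\lambda Wx$, $W>0$, into this setting.

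A **controlling sequence** $\{j_k\}_0^\infty$ specifies the subspace used at step $k$. Put $k_0=0$, and let $k_{p+1}$ be the least integer such that $j_{k_p},\dots,j_{k_{p+1}-1}$ contains every index. This segment is the $p$-th **round**, of length $\ell_p=k_{p+1}-k_p$. Condition $S$ of $^{(1)}$ says that all rounds are finite. We shall mostly assume

$$\ell_p=o(p). \tag{2}$$

The sequence is **recurrent** if each initial segment occurs in it infinitely often. A periodic sequence containing all indices is recurrent and satisfies (2). So does almost every sequence of independent, identically distributed indices with positive probabilities.

An **exact step** along $V=V_{j_k}$ takes $x_k$ to the point $x_{k+1}$ minimizing $\varphi$ on $x_k+V$. For $x_k\in\Omega$, interlacing shows that the compression of $A$ to $\operatorname{span}(x_k,V)$ has second eigenvalue at least $c_0$. Its least eigenvalue is therefore simple, with eigenvector outside $V$. Thus the exact step is an odd analytic map of $\Omega$ into itself.

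When $V_j=\mathbb Ru_j$, $\|u_j\|=1$, we also consider **steps with prescribed multipliers** (cf. $^{(1,4)}$):

$$x_{k+1}=x_k-q_k\frac{(R(x_k)x_k,u)}{R(x_k)[u]}\,u,\qquad u=u_{j_k},\quad \varepsilon\le q_k\le2-\varepsilon, \tag{3}$$

where $\varepsilon>0$ and $x_k\in\Omega$. A process consists either of exact steps or of steps (3). Except in Theorem 4, the sequences $j_k,q_k$ are fixed independently of $x_0$.

Let $x_0\in\Omega$. Put $\mu_k=\varphi(x_k)$, $R_k=R(x_k)$, $\Delta_k=x_{k+1}-x_k$ and $\alpha_k=\|\Delta_k\|/\|x_k\|$. For an exact step, $R_{k+1}x_{k+1}$ is orthogonal to $V_{j_k}$ and to $x_{k+1}$. Hence

$$(\mu_k-\mu_{k+1})\|x_k\|^2=R_{k+1}[\Delta_k], \tag{4}$$

$$P_{j_k}R_kx_k=-P_{j_k}R_{k+1}\Delta_k-(\mu_k-\mu_{k+1})P_{j_k}x_k.$$

For a step (3), $x_{k+1}\neq0$ because $x_k\notin V_{j_k}$, and direct computation gives

$$(\mu_k-\mu_{k+1})\|x_{k+1}\|^2=(2/q_k-1)R_k[\Delta_k].$$

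In both cases the $\mu_k$ do not increase, $R_k[v]\ge(c_0-\mu_0)\|v\|^2$ on every $V_j$, and the $\alpha_k$ are bounded. Consequently

$$c\alpha_k^2\le\mu_k-\mu_{k+1},\qquad \|P_{j_k}R_kx_k\|\le C\alpha_k\|x_k\|. \tag{5}$$

These inequalities yield the following preliminary result, which is essentially classical for the cyclic order.

**Theorem 1.** *Under (2), every process with $x_0\in\Omega$ converges to an eigenvector $e$, and $\|x_k-e\|=O(k^{-a})$ for every $a>0$. If the $\ell_p$ are bounded, the convergence is geometric.*

**Proof.** Put $\lambda=\lim\mu_k$, $\hat x_k=x_k/\|x_k\|$, and

$$m_p=\mu_{k_p}-\lambda,\qquad r_p=R_{k_p}\hat x_{k_p},\qquad L_p=\sum_{k_p\le k<k_{p+1}}\alpha_k.$$

We have $\|\hat x_{k+1}-\hat x_k\|\le2\alpha_k$, and $R(x)x$ is Lipschitz on the unit sphere. Every subspace occurs in the round, and together they span $H$. So (5) and Cauchy's inequality give

$$\|r_p\|\le CL_p,\qquad L_p^2\le C\ell_p(m_p-m_{p+1}). \tag{6}$$

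Since $\sum1/\ell_p=\infty$, it follows that $\liminf\|r_p\|=0$. Thus $\lambda$ is an eigenvalue.

Every symmetric operator $K$ on $H$ satisfies

$$|K[x]|\le C\|Kx\|^2. \tag{7}$$

Taking $K=A-\lambda I$ gives $m_p\le C(\|r_p\|+m_p)^2$, so $m_p\le C\|r_p\|^2$ for large $p$. Then (6) yields $m_{p+1}\le(1-c/\ell_p)m_p$.

By (2), $m_p$ and $L_p$ decrease faster than every power of $p$. As $k_p=O(p^2)$, we obtain $\sum_{i\ge k}\alpha_i=O(k^{-a})$ for every $a$. Therefore $x_k$ tends at this rate to a nonzero vector, which is an eigenvector because $r_p\to0$. For bounded $\ell_p$ all these estimates are geometric. ∎

To identify the eigenvalue we need two lemmas. Denote by $T_{s,t}$ the composition of steps $s,\dots,t-1$, so that $x_t=T_{s,t}x_s$. Given open sets $G_k$, put

$$Z_s=\{x:\ T_{s,k}x\in G_k\ \text{ for all }k\ge s\}. \tag{8}$$

These are Borel sets.

**Lemma 1.** *Let $\lambda\in(\lambda_1,c_0)$ be an eigenvalue with eigenspace $E$. Let $B$ be an open ball with closure in $\Omega$, and take*

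$$G_k=\{x\in B:\operatorname{dist}(x,E)<k^{-3}\}.$$

*Then $Z_s$ is null for all sufficiently large $s$.*

**Proof.** The form $K=A-\lambda I$ is positive definite on each $V_j$. Let $\Pi_j$ be the $K$-orthogonal projection onto $V_j$. Set $q_k=1$ for exact steps.

Each $e\in E\cap\Omega$ is a critical point of $\varphi$ and is fixed by every step. Differentiating (3), or the equation $P_{j_k}R(x_{k+1})x_{k+1}=0$, shows that the derivative of step $k$ at $e$ is $I-q_k\Pi_{j_k}$. For large $k$, its derivative on the convex set $G_k$ differs from this operator by at most $Ck^{-3}$.

Take $x,x'\in Z_s$ and put

$$\delta_k=T_{s,k}x-T_{s,k}x',\qquad w_k=q_k\Pi_{j_k}\delta_k.$$

Then $\|\delta_{k+1}-(\delta_k-w_k)\|\le Ck^{-3}\|\delta_k\|$. Here and below the constants do not depend on $s,x,x'$. The usual energy identity of relaxation reads

$$K[\delta_k-w_k]=K[\delta_k]-q_k(2-q_k)K[\Pi_{j_k}\delta_k].$$

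Therefore

$$K[\delta_{k+1}]\le K[\delta_k]-c\|w_k\|^2+Ck^{-3}\|\delta_k\|^2. \tag{9}$$

Also $\|\delta_{k+1}\|\le(1+Ck^{-3})\|\delta_k\|+\|w_k\|$. Put $\Sigma_t=\sum_{s\le k<t}\|w_k\|^2$. For large $s$ and $s\le k\le t$, it follows that

$$\|\delta_k\|^2\le8(\|\delta_s\|^2+k\Sigma_t).$$

Substituting in (9) and summing, we get

$$K[\delta_t]\le K[\delta_s]-(c-Cs^{-1})\Sigma_t+Cs^{-2}\|\delta_s\|^2.$$

As $t\to\infty$, the distance from $\delta_t$ to $E=\ker K$ tends to zero, so $K[\delta_t]\to0$. Thus, for large $s$,

$$K[x-x']\ge-Cs^{-2}\|x-x'\|^2.$$

Once $Cs^{-2}<\lambda-\lambda_1$, every line parallel to a fixed eigenvector of $\lambda_1$ meets $Z_s$ at most once. Fubini's theorem finishes the proof. ∎

Now let the steps be arbitrary $C^1$ maps with open domains. We say that the **rank condition** holds at $s$ if there are $t>s$ and $r$ such that

$$\operatorname{rank}T'_{s,t}\le r\ \text{ everywhere},\qquad \operatorname{rank}T'_{0,t}=r\ \text{ almost everywhere}, \tag{10}$$

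each map being considered on its own domain. The number $r$ may be much smaller than $n$.

**Lemma 2.** *If the set (8) is null and the rank condition holds at $s$, then $T_{0,s}^{-1}(Z_s)$ is null.*

**Proof.** Take $x\in T_{0,s}^{-1}(Z_s)$ at which $T'_{0,t}$ has rank $r$. Then $T'_{s,t}$ has rank exactly $r$ at $x'=T_{0,s}x$, and hence near $x'$. By the constant rank theorem, $T_{s,t}$ maps a neighborhood $O$ of $x'$ onto an $r$-dimensional submanifold $M$, and in suitable charts it is the projection of a product onto a factor. Choose $O$ so small that $T_{s,k}(O)\subset G_k$ for $s\le k<t$.

Every point of $O$ whose image lies in $Z_t$ belongs to $Z_s$. By Fubini's theorem, $Z_t\cap M$ has $r$-dimensional measure zero. (For $r=0$ this means that it is empty.)

Near $x$, the map $T_{0,t}$ is a submersion into $M$, and it sends $T_{0,s}^{-1}(Z_s)$ into $Z_t\cap M$. Hence $T_{0,s}^{-1}(Z_s)$ is null near $x$. Countably many such neighborhoods cover all the points $x$ considered, and the remaining points form a null set by (10). ∎

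By Theorem 1, a process in $\Omega$ whose limit belongs to an eigenvalue $\lambda>\lambda_1$ satisfies $x_s\in Z_s$ for all large $s$, with $Z_s$ as in Lemma 1. The ball $B$ can be chosen from a countable family. Thus **under (2), if the rank condition holds at all large $s$, almost every process that enters $\Omega$ converges to an eigenvector of $\lambda_1$.**

**Theorem 2.** *Suppose that the unit vectors $u_1,\dots,u_N$ span $H$, that none of them is an eigenvector of $A$, and that the controlling sequence satisfies (2).*

*(a) For almost every $x_0\in H$, the exact process along these directions is defined for all $k$ and converges to an eigenvector of $\lambda_1$.*

*(b) For any prescribed multipliers as in (3), the process (3) converges to an eigenvector of $\lambda_1$ for almost every $x_0\in\Omega$.*

*In both cases the rates of Theorem 1 hold.*

For coordinate directions, the hypothesis says that each row of $A$ has a nonzero off-diagonal entry. Multiple eigenvalues and reducible matrices are allowed.

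**Proof.** (a) For a direction $u$, let $\pi_u$ be the orthogonal projection onto $u^\perp$. Since $u$ is not an eigenvector, the set

$$U_u=\{y\in u^\perp:(Ay,u)\ne0\}$$

consists of two open half-spaces of $u^\perp$. For $y\in U_u$, the compression of $A$ to $\operatorname{span}(y,u)$ has a nonzero off-diagonal entry. Hence $\varphi$ has a unique minimizer $\sigma_u(y)$ on $y+\mathbb Ru$. It depends analytically on $y$, and

$$(\sigma_u(y),u)\ne0,\qquad \varphi(\sigma_u(y))<\varphi(u). \tag{11}$$

The exact step is $\sigma_u\pi_u$.

We claim that for any two of the directions $u,w$, the map $\pi_w\sigma_u:U_u\to w^\perp$ has nonzero Jacobian almost everywhere. Otherwise, by analyticity, the Jacobian vanishes on a whole half-space. The image $M$ of this half-space under $\sigma_u$ is a hypersurface transversal to $u$ and everywhere tangent to $w$. Through each $x\in M$ there is therefore a segment $x+\tau w$ lying in $M$.

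On $M$ we have $(R(x)x,u)=0$. This gives the polynomial identity

$$(A(x+\tau w),u)\,\|x+\tau w\|^2=A[x+\tau w]\,(x+\tau w,u).$$

By (11), the last factor is a nonzero polynomial in $\tau$ of degree at most one. If $x$ is not parallel to $w$, the quadratic $\|x+\tau w\|^2$ has no real root, so it divides $A[x+\tau w]$. Then $\varphi(x+\tau w)$ is constant, and letting $\tau\to\infty$ gives $\varphi(x)=\varphi(w)$. This equality also holds when $x$ is parallel to $w$.

Thus $\varphi$ is constant on $M$. Its gradient there is orthogonal both to $M$ and to $u$, and so vanishes. Hence $M$ lies in one eigenspace of $A$, and so does its tangent vector $w$. This contradicts the hypothesis and proves the claim.

A smooth map whose Jacobian is nonzero almost everywhere pulls null sets back to null sets. By induction, each $T_{0,t}$, $t\ge1$, is defined and has rank $n-1$ almost everywhere in $H$, and (11) holds at every step of almost every process. Such a process is in $\Omega$ after the first round. Each step has rank at most $n-1$, being constant along its direction. So (10) holds with $t=s+1$ and $r=n-1$.

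(b) Write $x=y+\tau u$ with $y\perp u$, and put $a=\varphi(u)$, $b=(Ay,u)$. The step (3) leaves $y$ unchanged and replaces $\tau$ by

$$(1-q_k)\tau-\frac{q_kb(\|y\|^2+\tau^2)}{a\|y\|^2-A[y]-2b\tau}.$$

For almost every $y$ we have $b\ne0$. This rational function of $\tau$ then has a pole, so its derivative has only finitely many zeros. Each step therefore has nonzero Jacobian almost everywhere, and (10) holds with $r=n$. ∎

The hypothesis on the directions cannot be omitted from (a). Let $A[x]=\xi_2^2-4\xi_2\xi_3+\xi_3^2$ for $x=(\xi_1,\xi_2,\xi_3)$, so that $\lambda_1=-1$. If $A[x_0]>0$, the infimum along the first coordinate is reached only at infinity. With the customary passage to the Ritz vector, the process moves to $(1,0,0)$ and stays there, at the eigenvalue $0$.

We turn to subspaces of arbitrary dimension, possibly overlapping, as in the subspace correction methods of $^{(11)}$. Here the rank may fall repeatedly, but it can fall only finitely many times.

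**Theorem 3.** *Let $A$ be any symmetric operator and let $V_1,\dots,V_N$ span $H$. If the controlling sequence is recurrent and satisfies (2), then for almost every $x_0\in\Omega$ the exact process converges to an eigenvector of $\lambda_1$.*

**Proof.** If $\Omega$ is nonempty, it deforms within itself onto the negative spectral subspace of $A-c_0I$ with the origin removed. So it is connected or has two opposite components. The map $T_{0,t}$ is odd and analytic on $\Omega$. Considering the minors of its derivative, we see that its rank equals its maximum $r(t)$ almost everywhere.

The integers $r(t)$ do not increase, so $r(t)=r$ for all $t\ge t_0$, with some $t_0\geq1$. Given $s$, choose $s'\ge s$ at which the word $j_0,\dots,j_{t_0-1}$ begins again, and put $t=s'+t_0$. Then

$$T_{s,t}=T_{0,t_0}\circ T_{s,s'}$$

has rank at most $r$ everywhere. This is (10). ∎

The local theory $^{(1)}$ needs no restriction on the lengths of the rounds. Globally, even Theorem 1 fails if (2) is replaced by condition $S$. The following example resembles the cycling found by M. J. D. Powell $^{(12)}$ for other functionals.

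**Theorem 4.** *There are an irreducible symmetric $5\times5$ matrix and a nonempty open subset of $\Omega$ with the following property. For each initial vector in this subset, there is a controlling sequence with $\ell_p=O(16^p)$ for which exact coordinate relaxation has two nonparallel limit points and $\lim\mu_k$ is not an eigenvalue.*

**Proof.** Write $x=(\xi_1,\xi_2,3y,z_1,z_2)$ and $g=\xi_1+\xi_2-y$, and define

$$A[x]=g^2+z_1^2+z_2^2+\tfrac15(\xi_1z_1+\xi_2z_2).$$

The matrix is irreducible, and $c_0=1/9$. It is nonsingular, since $Ax=0$ gives successively $g=0$, $z_i=0$, $\xi_i=0$, $y=0$. After an exact step in $\xi_i$, $y$ or $z_i$, the new point and the new value $\mu$ satisfy, respectively,

$$g=\mu\xi_i-z_i/10,\qquad g=-9\mu y,\qquad (1-\mu)z_i=-\xi_i/10. \tag{12}$$

Throughout, $\zeta>0$ is sufficiently small and the implied constants are absolute. Let $\Gamma_\zeta$ be the set where

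$$|y-1|\le\tfrac1{50},\quad |g|\le100\zeta,\quad \xi_i\ge-100\zeta,\quad \zeta/16\le z_i\le\zeta\qquad(i=1,2).$$

On this set $9y^2\le\|x\|^2\le C$ and

$$y\zeta/80-O(\zeta^2)\le A[x]\le y\zeta/5+O(\zeta^2).$$

Hence $c\zeta\le\varphi\le\zeta/40$ there.

A step from $x\in\Omega$ along a unit coordinate vector $u$ has length at most $2|(R(x)x,u)|/R(x)[u]$, since it does not increase $\varphi$. If $x\in\Gamma_\zeta$ and $(R(x)x,u)=O(\zeta)$, the step is thus $O(\zeta)$, and by (4) the value falls by $O(\zeta^2)$. The new value therefore satisfies

$$0<\mu\le\zeta/40. \tag{13}$$

This applies to every step from $\Gamma_\zeta$ in $\xi_1,\xi_2$ or $y$, and to a step in $z_i$ when $\xi_i=O(\zeta)$.

Call a point with $|y-1|\le1/50$ a *turning point of size $\zeta$* if

$$z_2=\zeta,\quad \zeta/4\le z_1\le\zeta/2,\quad |\xi_1|\le4\zeta,\quad |g|\le\zeta, \tag{14}$$

or if the same holds with the indices $1,2$ interchanged.

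From a point (14), relax $\xi_1,\xi_2,\xi_1,\dots$ alternately. By (12) and (13), after a step in $\xi_i$ from $\Gamma_\zeta$ we have

$$-O(\zeta^2)\le g+z_i/10\le\zeta/39.$$

In particular, $|g|\le\zeta$. The change in the relaxed coordinate equals the change in $g$, so the first step has length at most $2\zeta$. Since $(z_2-z_1)/10\in[\zeta/20,3\zeta/40]$, each later step increases $\xi_1$, or decreases $\xi_2$, by an amount in $[\zeta/50,\zeta/9]$.

Stop when $\xi_2\le-3z_1$ for the first time. By induction the process remains in $\Gamma_\zeta$ up to and including that moment. It has made $O(1/\zeta)$ steps, and now $-4z_1\le\xi_2\le-3z_1$.

Next relax $z_2$. By (12) and (13), its new value lies in $[z_1/4,z_1/2]$, so the point is still in $\Gamma_\zeta$. Finally relax $y$. This gives $|g|\le\zeta/4\le z_1$ and changes $y$ by at most $2\zeta$. We have obtained (14) with the indices interchanged and with the new size $z_1\in[\zeta/4,\zeta/2]$.

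Start from a turning point of small size $\zeta_0$ with $|y-1|<1/100$. These points form a set with nonempty interior. The total change of $y$ is at most $4\zeta_0$, so the passage just described can be repeated forever. Two consecutive passages use all five coordinates, and the $i$-th passage has $O(4^i/\zeta_0)$ steps. Thus $\ell_p=O(16^p)$ for the given initial vector.

By (13), $\mu_k\to0$, which is not an eigenvalue. The turning points accumulate at nonzero multiples of $(1,0,3,0,0)$ and $(0,1,3,0,0)$. ∎

In this example the order depends on the initial vector. I do not know whether Theorem 2 holds for every fixed order satisfying only condition $S$. Nor do the theorems bound the number of steps spent near higher eigenvectors.

Lemma 2 is not tied to the Rayleigh functional. For analytic maps it removes the Jacobian hypothesis of $^{(6,7)}$ altogether.

**Theorem 5.** *Let $T$ be a real-analytic map of a connected open set $D\subset H$ into itself. The points whose orbits converge to a fixed point $z\in D$ at which $T'(z)$ has spectral radius greater than one form a null set.*

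**Proof.** Fix such a point $z$. We first recall the standard cone argument. Split $H=H_+\oplus H_0$ according to the eigenvalues of $T'(z)$ of modulus $>1$ and $\le1$. There are norms on these subspaces and numbers $a>b>1$ such that

$$\|T'(z)\delta_+\|\ge a\|\delta_+\|,\qquad \|T'(z)\delta_0\|\le b\|\delta_0\|.$$

Give $H$ the maximum of the two norms. Choose a ball $B$ about $z$ on which $\|T'(x)-T'(z)\|\le(a-b)/2$.

If the difference of two points of $B$ satisfies $\|\delta_0\|\le\|\delta_+\|$, so does the difference of their images, and $\|\delta_+\|$ grows by a factor of at least $(a+b)/2>1$. Two orbits that remain in $B$ therefore cannot start with a nonzero difference in $H_+$. By Fubini's theorem, the set (8) with all $G_k=B$ is null.

The rank condition holds at every $s$, because the maximal rank of $T^t$ is attained almost everywhere and is eventually constant. By Lemma 2, the points whose orbits eventually remain in $B$ form a null set. As in $^{(6)}$, countably many such balls cover all the fixed points in question. ∎

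We apply this to the equation $Fx=0$, $F=\operatorname{grad}\varphi$, of $^{(1)}$, with positivity of $F'$ required only on the individual subspaces. A solution $z$ is a **strict saddle** if $F'(z)$ has a negative eigenvalue.

**Theorem 6.** *Let $\varphi$ be real-analytic on $H$. Suppose that, for all $x$ and $j$, the form $F'(x)$ is positive definite on $V_j$ and $\varphi$ attains its minimum on $x+V_j$. Let the controlling sequence be periodic and contain all indices. Then the exact process converges to a strict saddle only for a null set of initial points.*

*If, in addition, the sublevel sets of $\varphi$ are bounded, then for almost every $x_0$ the process converges to a solution $z$ with $F'(z)\ge0$.*

**Proof.** The steps are analytic by the implicit function theorem. Let $T$ be their composition over a period. A strict saddle $z$ is fixed by every step. Put $K=F'(z)$. The derivative at $z$ of the step along $V_j$ is $I-\Pi_j$, where $\Pi_j$ is the $K$-orthogonal projection onto $V_j$.

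Follow a vector $\delta=\delta_0$ through one period, with $\delta_{i+1}=\delta_i-w_i$ and $w_i=\Pi_{j_i}\delta_i$. Since $P_{j_i}K\delta_i=P_{j_i}Kw_i$ and the subspaces span $H$, we have $\|K\delta\|\le C\sum\|w_i\|$. Therefore

$$K[T'(z)\delta]=K[\delta]-\sum K[w_i]\le K[\delta]-c\|K\delta\|^2.$$

If $K[\delta]<0$, then (7) gives $K[T'(z)\delta]\le(1+c)K[\delta]$. So the powers of $T'(z)$ grow geometrically, and Theorem 5 proves the first assertion.

For the second we use the theorem of Absil, Mahony and Andrews $^{(13)}$. It states that, for analytic $\varphi$, a bounded sequence $v_p$ converges if

$$\varphi(v_p)-\varphi(v_{p+1})\ge c\|Fv_p\|\,\|v_{p+1}-v_p\|$$

and if $\varphi(v_{p+1})=\varphi(v_p)$ implies $v_{p+1}=v_p$.

Take $v_p=T^px_0$, and let $L_p$ be the sum of the step lengths in the corresponding period. The segments $[x_k,x_{k+1}]$ lie in a compact sublevel set, and $P_{j_k}Fx_{k+1}=0$. Taylor's formula gives $\varphi(v_p)-\varphi(v_{p+1})\ge cL_p^2$. Also $\|Fv_p\|\le CL_p$ and $\|v_{p+1}-v_p\|\le L_p$. Thus $v_p$ converges. Since $L_p\to0$, the whole process converges to a solution. ∎

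Theorem 6 applies, for example, to alternating least squares for matrix completion and for tensor decomposition of any order, with a positive quadratic penalty on all factors.

Analyticity cannot be replaced by infinite differentiability. Choose $h\in C_0^\infty(\mathbb R)$ with $h(0)=0$, $h'(0)>1$ and $\sup|h|\cdot\sup|h''|<1$. For instance, take $1.2t-t^2/2$ on $[0,1.2]$, continue it to zero in a $C^1$ way by two parabolic arcs with $|h''|=1$, extend oddly, and mollify. The functional

$$\varphi(\xi,\eta)=\tfrac12(\xi^2+\eta^2)-h(\xi)h(\eta)$$

satisfies all the other hypotheses of Theorem 6, and the origin is a strict saddle. Whenever $h(\eta)=0$, relaxing $\xi$ and then $\eta$ leads exactly to the origin.

## CITED LITERATURE

1. G. D. Maistrovskii, *Local relaxation theory for nonlinear equations*, Dokl. Akad. Nauk SSSR (1967).
2. Yu. I. Lyubich, G. D. Maistrovskii, Russian Math. Surveys, **25**, No. 1, 57 (1970).
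3. D. K. Faddeev, V. N. Faddeeva, *Computational Methods of Linear Algebra*, Freeman, 1963.
4. A. Ruhe, Math. Comp., **28**, 695 (1974).
5. W. Kahan, *Relaxation methods for an eigenproblem*, Report CS-44, Stanford University, 1966.
6. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, Math. Program., **176**, 311 (2019).
7. A.-A. Muşat, N. Boumal, *Gradient descent avoids strict saddles with a simple line-search method too*, preprint, 2025.
8. Y. Li, J. Lu, Z. Wang, *Coordinate-wise descent methods for leading eigenvalue problem*, arXiv:1806.05647.
9. Q. Li, Z. Zhu, G. Tang, *Alternating minimizations converge to second-order optimal solutions*, Proc. ICML, 2019.
10. J. Bresch, O. Melnyk, *Stochastic Rayleigh–Ritz ascent: global linear convergence under a spectral gap*, arXiv:2610.42071.
11. T. F. Chan, I. Sharapov, Numer. Linear Algebra Appl., **9**, 1 (2002).
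12. M. J. D. Powell, Math. Program., **4**, 193 (1973).
13. P.-A. Absil, R. Mahony, B. Andrews, SIAM J. Optim., **16**, 531 (2005).
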